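# A SHORT PROOF OF SINESTRARI'S DIFFERENTIABILITY THEOREM FOR THE MAYER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Mayer problem with smooth dynamics, convex velocity sets with $C^1$ boundary, a Hamiltonian which is locally $C^{1,1}$ for $p\neq0$, and a semiconcave final cost. Sinestrari proved that the value function is differentiable at the interior points of an optimal trajectory, provided the cost is differentiable at the final point and zero is not a reachable gradient at the initial point. We give a short proof under the same hypotheses, using neither the semiconcavity of the value function nor viscosity solutions. We then show that the condition at the initial point can be weakened: it is enough that the value function has no local maximum there.

## 1. Introduction

Given a final cost $g:\mathbb R^n\to\mathbb R$ and an initial point $(t,x)\in[0,T]\times\mathbb R^n$, the Mayer problem asks to

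$$(\mathbf M)\qquad\text{minimize } g(y(T))$$

among the solutions of

$$y'(s)=f(y(s),u(s))\quad\text{for a.e. } s\in[t,T],\qquad y(t)=x,\tag{1.1}$$

where $u$ is a measurable function with values in a compact set $U\subset\mathbb R^m$. The infimum is the value function $V(t,x)$, and the Hamiltonian of the problem is

$$H(x,p)=\max_{w\in U}\,-p\cdot f(x,w).\tag{1.2}$$

In the calculus of variations the value function is differentiable at the interior points of minimizers. The usual proof needs a strictly convex Hamiltonian, whereas (1.2) is homogeneous of degree one in $p$. The corresponding result for **(M)** is due to Sinestrari ([11], Th. 3.5). Under hypotheses (H1)–(H3) below, if $y$ is optimal for $(t,x)$, $g$ is differentiable at $y(T)$, and $0$ is not a reachable gradient of $V$ at $(t,x)$, then $V$ is differentiable at $(s,y(s))$ for $t<s<T$.

The proof in [11] is an analysis of the superdifferential $D^+V$ along $y$. It rests on three theorems of Cannarsa and Frankowska [2]: $V$ is semiconcave, the Hamilton–Jacobi equation holds on all of $D^+V(s,y(s))$, and each nonzero reachable gradient generates an optimal trajectory. With a projection formula and two lemmas on support functions, one shows that $D^+V(s,y(s))$ lies on a half-line, then that it misses the origin, and finally that it is a point. A systematic account of these methods is in [4], Chapter 7. The later work [3] propagates subdifferentiability forward along optimal trajectories, but assumes it at the initial point.

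Our purpose is to prove the theorem without any of this analysis of $D^+V$. The argument has three steps.

1. At the initial point, $V$ has positive slope in the direction $(1,\bar v)$, where $\bar v$ is an interior velocity. This excludes a zero supergradient of $g$ at the end of any optimal trajectory starting there, so all of them solve the Hamiltonian system.
2. Such a trajectory is determined by its initial point and velocity. Hence $y$ has only one optimal continuation from $(s,y(s))$.
3. This uniqueness, together with the differentiability of $g$ at $y(T)$, gives the differentiability of $V$.

Besides elementary facts on differential equations, convex sets and the semiconcave function $g$, we use only dynamic programming, Filippov's compactness theorem and Rademacher's theorem. The form of the maximum principle needed for these steps is proved in a few lines.

The saving comes from the first step, which lets us compare trajectories at the initial point instead of comparing supergradients at interior points. The other two steps adapt known ideas. The second combines the rescaling of dual arcs in [11], Theorem 3.5, with the concatenation used in [11], Theorem 3.8, for $f=f(u)$. The third is an envelope principle in the spirit of Danskin [8]. A version for $g\in C^1$ is Theorem 4.6 of [11], where it comes after the main result, and we prove it by a limiting argument of the kind used in [2]. The scheme also has a counterpart in Lorentzian geometry, where interior velocities are the timelike directions, and a horizon is differentiable at points lying on a single generator [1, 5].

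Section 2 contains the classical background. In Section 3 we prove Sinestrari's theorem and its variant for $f=f(u)$. Section 4, which is not needed for these proofs, weakens the condition at the initial point by means of the maximum principle for boundary trajectories.

## 2. Preliminaries

Let $f:\mathbb R^n\times U\to\mathbb R^n$ be continuous. The hypotheses are those of [11]. The first two are **assumed throughout the paper**.

**(H1)** $f$ is Lipschitz in $x$, with a constant $K$ independent of $u$. The Jacobian $f_x$ exists, is continuous, and is locally Lipschitz in $x$, uniformly in $u$. The cost $g$ is locally Lipschitz.

**(H2)** Each set $f(x,U)$ is convex, $H\in C^{1,1}_{loc}(\mathbb R^n\times(\mathbb R^n\setminus\{0\}))$, and $g$ is locally semiconcave.

**(H3)** Each set $f(x,U)$ has a $C^1$ boundary if $n>1$, and is a nondegenerate segment if $n=1$.

From (H3) we use only that $f(x,U)$ has interior points, and has a single unit outer normal at each boundary point. Local semiconcavity means that on every compact convex set there is a nondecreasing $\omega$, with $\omega(0^+)=0$, such that

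$$\lambda g(z')+(1-\lambda)g(z)-g(\lambda z'+(1-\lambda)z)\le\lambda(1-\lambda)|z'-z|\,\omega(|z'-z|),\qquad\lambda\in[0,1].$$

We write $q\in D^+g(z)$ if $g(z')\le g(z)+q\cdot(z'-z)+o(|z'-z|)$ as $z'\to z$. The set $D^*V(a)$ of *reachable gradients* consists of all limits of $DV(a_k)$, where the points $a_k\in\,]0,T[\,\times\mathbb R^n$ tend to $a$ and $V$ is differentiable at $a_k$. Here $DV=(\partial_tV,\nabla V)$. We regard controls as defined on $[0,T]$, and denote the solution of (1.1) by $y(\cdot;t,x,u)$.

We recall three standard facts (see [4], Chaps. 3 and 7).

**(A) Dynamic programming.** The function $s\mapsto V(s,y(s))$ is nondecreasing along every trajectory $y$, and is constant exactly when $y$ is optimal.

**(B) Compactness.** The set $R(t,x)$ of all endpoints $y(T;t,x,u)$ is compact, by Filippov's theorem [9]. By Gronwall's lemma, trajectories are locally Lipschitz functions of $(t,x)$, uniformly in $u$. Hence optimal trajectories exist and $V$ is locally Lipschitz. Moreover, if $y_k$ is optimal for $(t_k,x_k)\to(t,x)$, then $y_k(T)$ is bounded and each of its cluster points is the endpoint of an optimal trajectory for $(t,x)$. Indeed, $\operatorname{dist}(y_k(T),R(t,x))\to0$ and $g(y_k(T))\to V(t,x)$.

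**(C) Supergradients of the cost.** Since $g$ is locally semiconcave, $D^+g$ has nonempty values, is locally bounded, and has a closed graph. In particular, if $g$ is differentiable at $z$, $z_k\to z$ and $q_k\in D^+g(z_k)$, then $q_k\to Dg(z)$.

The next statement is a form of the mean value inequality for Lipschitz functions (compare [6], Sect. 2.5).

**Lemma 2.1.** *For $a\in[0,T[\,\times\mathbb R^n$ the set $D^*V(a)$ is nonempty and compact and, as $b\to a$,*

$$\min_{P\in D^*V(a)}P\cdot(b-a)-o(|b-a|)\;\le\; V(b)-V(a)\;\le\;\max_{P\in D^*V(a)}P\cdot(b-a)+o(|b-a|).$$

*Proof.* The gradient $DV$ is locally bounded and exists a.e. by Rademacher's theorem, which gives the first claim. Given $\varepsilon>0$, at all points of differentiability close to $a$ the gradient lies within $\varepsilon$ of $D^*V(a)$. For $b$ close to $a$, Fubini's theorem shows that the segment $[a,b]$ is a limit of translates, contained in $]0,T[\,\times\mathbb R^n$, at almost every point of which $DV$ exists. Integrating along them and passing to the limit, we obtain both inequalities with error $\varepsilon|b-a|$. $\square$

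Let us turn to the maximum principle. Suppose that $p\ne0$ and that $w$ attains the maximum in (1.2). The nonnegative function $(z,q)\mapsto H(z,q)+q\cdot f(z,w)$ vanishes at $(x,p)$, and therefore so does its gradient:

$$H_p(x,p)=-f(x,w),\qquad H_x(x,p)=-f_x^T(x,w)\,p.\tag{2.1}$$

A *dual arc* for a trajectory $y$ with control $u$ is an absolutely continuous function $p$ satisfying, almost everywhere,

$$p'=-f_x^T(y,u)\,p,\tag{2.2}$$

$$-p\cdot y'=H(y,p).\tag{2.3}$$

As (2.2) is linear, $p$ vanishes either everywhere or nowhere. We call $y$ a *characteristic* if it has a nonvanishing dual arc $p$. In that case (2.1) gives

$$y'=-H_p(y,p),\qquad p'=H_x(y,p)\tag{2.4}$$

almost everywhere. Hence $(y,p)$ is of class $C^1$, and (2.3), (2.4) hold everywhere. By (H2), the right-hand side of (2.4) is locally Lipschitz on $\{p\neq0\}$, so solutions in this set are unique and depend continuously on their data.

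The following result is classical (see [2, 7]). We include the proof for completeness.

**Proposition 2.2.** *Let $y$ be optimal for $(t,x)$, with control $u$, and let $p$ solve (2.2) with $p(T)\in D^+g(y(T))$. Then $p$ is a dual arc and, uniformly in $s\in[t,T]$,*

$$V(s,z)\le V(t,x)+p(s)\cdot(z-y(s))+o(|z-y(s)|).\tag{2.5}$$

*Proof.* Let $\eta=y(\cdot;s,z,u)$ and $\rho=|z-y(s)|\le1$. On $[s,T]$ we have $|\eta-y|\le e^{KT}\rho$ and, by (H1),

$$\big(p\cdot(\eta-y)\big)'=p\cdot\big(f(\eta,u)-f(y,u)-f_x(y,u)(\eta-y)\big)=O(\rho^2).$$

Inequality (2.5) follows, because

$$V(s,z)\le g(\eta(T))\le g(y(T))+p(T)\cdot(\eta(T)-y(T))+o(\rho).$$

Now fix $s<T$ such that $y'(s)=f(y(s),u(s))$. Let $z_h$ be the point reached at time $s+h$ from $(s,y(s))$ with a constant control $w\in U$. By (A) and (2.5),

$$0\le V(s+h,z_h)-V(t,x)\le h\,p(s)\cdot\big(f(y(s),w)-y'(s)\big)+o(h).$$

Since $w$ is arbitrary, (2.3) holds. $\square$

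## 3. Differentiability along optimal trajectories

The three lemmas below correspond to the three steps described in the introduction.

**Lemma 3.1.** *Let $t<T$. Suppose that $f(x,U)$ has an interior point $\bar v$ and that $0\notin D^*V(t,x)$. Then every optimal trajectory for $(t,x)$ is a characteristic.*

*Proof.* Applying (A) to constant controls, we find $DV(s,z)\cdot(1,f(z,w))\ge0$ for all $w\in U$, wherever $DV(s,z)$ exists. Thus, for each $P\in D^*V(t,x)$, the affine function $v\mapsto P\cdot(1,v)$ is nonnegative on $f(x,U)$. It is not identically zero, so it is positive at the interior point $\bar v$. By Lemma 2.1 there is $c>0$ such that

$$V(t+h,x+h\bar v)\ge V(t,x)+ch\qquad\text{for small }h>0.\tag{3.1}$$

Let $y$ be optimal for $(t,x)$. By (C) and Proposition 2.2, it has a dual arc $p$ satisfying (2.5). If $p\equiv0$, then, since $x+h\bar v-y(t+h)=O(h)$, we obtain

$$V(t+h,x+h\bar v)\le V(t,x)+o(h),$$

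which contradicts (3.1). $\square$

**Lemma 3.2.** *Suppose that (H3) holds or that $f=f(u)$. Then two characteristics $y,\tilde y$ on $[t,T]$ with the same initial point $x$ and the same initial velocity $v$ coincide.*

*Proof.* Let $p,\tilde p$ be nonvanishing dual arcs for $y,\tilde y$. By (2.1) and (2.4), $v\in f(x,U)$, and both $-p(t)$ and $-\tilde p(t)$ are outer normals to $f(x,U)$ at $v$. Under (H3) it follows that $\tilde p(t)=\mu p(t)$ for some $\mu>0$. By the homogeneity of $H$, the pair $(y,\mu p)$ solves (2.4). It has the same initial data as $(\tilde y,\tilde p)$, so $y=\tilde y$.

If $f=f(u)$, then $H$ does not depend on $x$, and (2.4) shows that both trajectories have constant velocity $v$. $\square$

**Lemma 3.3.** *Let $0<t<T$. Suppose that $(t,x)$ has only one optimal trajectory $y$, and that $g$ is differentiable at $y(T)$. Then $V$ is differentiable at $(t,x)$.*

*Proof.* Let $(t_k,x_k)\to(t,x)$ be points of differentiability of $V$, and let $y_k$ be optimal for $(t_k,x_k)$. Choose dual arcs $p_k$ for $y_k$ and $p$ for $y$ as in Proposition 2.2. Inequality (2.5) for $y_k$, at $s=t_k$, gives $\nabla V(t_k,x_k)=p_k(t_k)$. Since $V$ is constant along the Lipschitz arc $y_k$,

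$$\partial_tV(t_k,x_k)=-\lim_{h\downarrow0}\,p_k(t_k)\cdot\frac{y_k(t_k+h)-x_k}{h}=H(x_k,p_k(t_k)).$$

The last equality is trivial if $p_k\equiv0$, and is (2.3) at time $t_k$ otherwise.

By (B) and the uniqueness of $y$, we have $y_k(T)\to y(T)$. Then (C) gives $p_k(T)\to p(T)$. It follows that $p_k(t_k)\to p(t)$. If $p(T)\neq0$, this is continuous dependence for (2.4), with $(y,p)$ continued slightly to the left of $t$. If $p(T)=0$, it follows from $|p_k(t_k)|\le e^{KT}|p_k(T)|$.

Therefore $D^*V(t,x)$ consists of the single vector $(H(x,p(t)),p(t))$, and Lemma 2.1 shows that $V$ is differentiable at $(t,x)$. $\square$

We can now prove the main result of [11].

**Theorem 3.4** ([11], Th. 3.5). *Assume (H1), (H2), (H3). Let $(t,x)\in[0,T[\,\times\mathbb R^n$ satisfy $0\notin D^*V(t,x)$, and let $y$ be an optimal trajectory for $(t,x)$ such that $g$ is differentiable at $y(T)$. Then $V$ is differentiable at $(s,y(s))$ for every $s\in\,]t,T[$.*

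*Proof.* Let $\tilde y$ be any optimal trajectory for $(s,y(s))$, and extend it by setting $\tilde y=y$ on $[t,s]$. Its cost is $V(s,y(s))=V(t,x)$, so it is optimal for $(t,x)$. By Lemma 3.1, $y$ and $\tilde y$ are characteristics. They agree on $[t,s]$, hence everywhere by Lemma 3.2. Thus $y|_{[s,T]}$ is the only optimal trajectory for $(s,y(s))$, and Lemma 3.3 applies. $\square$

The same proof gives the second regularity theorem of [11].

**Theorem 3.5** ([11], Th. 3.8). *In Theorem 3.4, hypothesis (H3) can be replaced by $f=f(u)$.*

*Proof.* If $f(U)$ has interior points, the preceding proof is unchanged. Otherwise the convex set $f(U)$ lies in a hyperplane, with normal $p\neq0$. Every $w\in U$ then attains the maximum in (1.2), so $f(U)$ is a singleton by (2.1). In this case only one trajectory starts from each point, and Lemma 3.3 applies directly. $\square$

## 4. A weaker nondegeneracy condition

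The assumption $0\notin D^*V(t,x)$ served only to show that optimal trajectories are characteristics. This can be obtained from a weaker assumption if we quote the maximum principle for trajectories ending on the boundary of the attainable set (see [10], Chap. 4, or [6], Sect. 5.1). With time reversed, it reads as follows.

**Theorem 4.1.** *Let $y$ be a trajectory on $[r,T]$, and let $A=\{z\in\mathbb R^n: y(T)\in R(r,z)\}$. If $y(r)$ lies on the boundary of $A$, then $y$ has a nonvanishing dual arc on $[r,T]$.*

In the next statement local maxima are relative to $[0,T]\times\mathbb R^n$ and need not be strict.

**Theorem 4.2.** *Assume (H1), (H2), and either (H3) or $f=f(u)$. Suppose that $V$ has no local maximum at $(t,x)\in[0,T[\,\times\mathbb R^n$. Let $y$ be an optimal trajectory for $(t,x)$ such that $g$ is differentiable at $y(T)$. Then $V$ is differentiable at $(s,y(s))$ for every $s\in\,]t,T[$.*

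*Proof.* Fix $r\in\,]t,s[$. Let $\tilde y$ be any optimal trajectory for $(t,x)$, with control $\tilde u$, and set $A=\{z:\tilde y(T)\in R(r,z)\}$. Suppose that $\tilde y(r)$ is interior to $A$. Then $y(r;t',x',\tilde u)\in A$ for all $(t',x')$ near $(t,x)$, and so

$$V(t',x')\le g(\tilde y(T))=V(t,x),$$

contrary to our assumption. By Theorem 4.1, every optimal trajectory for $(t,x)$ is therefore a characteristic on $[r,T]$. We conclude as in Theorem 3.4, applying Lemma 3.2 on $[r,T]$. $\square$

**Remark 4.3.** If $f(x,U)$ has interior points and $0\notin D^*V(t,x)$, then (3.1) shows that $V$ has no local maximum at $(t,x)$. Hence Theorem 4.2 contains Theorem 3.4. Its hypothesis is strictly weaker. For $y'=u\in[-1,1]$ and $g(z)=z^3$, the function $V(t,x)=(x+t-T)^3$ has no local maxima, although $D^*V=\{0\}$ on the line $x+t=T$.

The hypothesis cannot be dropped. In Example 3.7 (ii) of [11], the dynamics are the same, $g\in C^1$, and $V(t,x)=\min\{0,\,t-2-x\}$ for $0\le t\le1$. The optimal trajectory $y(s)=s-2$ starts at the local maximum $(0,-2)$, and $V$ is not differentiable at $(s,y(s))$ for $0<s<1$.
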